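# Adaptive efficient drift estimation for dense high-dimensional Ornstein–Uhlenbeck models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the drift matrix of a reversible Ornstein–Uhlenbeck process whose dimension is proportional to the observation time. No sparsity or low rank is assumed, the diffusion matrix is unknown, and the sampling step may tend to zero arbitrarily slowly. For an explicit estimator we prove a non-asymptotic oracle inequality with leading constant one. The oracle sees the whole path, knows the diffusion matrix and all eigenvalues of the drift, and may use any estimator. We then compute the limiting risk in closed form. This gives the exact minimax constant, attained adaptively, on every class defined through the eigenvalues of the drift, including Pinsker type balls. Without reversibility, we show that no such inequality holds with a leading constant below two.

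**Keywords** Adaptive estimation · Asymptotic efficiency · Dense drift matrix · Discrete observations · Pinsker constant · Random matrices · Sharp oracle inequality

**Mathematics Subject Classification** Primary 62M05; Secondary 62C20 · 62H12 · 60B20

# 1 Introduction

## 1.1 Problem

Let $(y_t)$ be the stationary solution in $\mathbb R^d$ of

$$dy_t=-\Theta y_t\,dt+D^{1/2}dW_t,\qquad 0\le t\le T, \tag{1.1}$$

where $W$ is a standard Wiener process. The drift matrix $\Theta$ and the positive definite matrix $D$ are unknown. We assume that the process is reversible, which means that

$$A=D^{-1/2}\Theta D^{1/2}$$

is symmetric. The data are $(y_{j\delta})_{0\le j\le N}$ with $T=N\delta$. For $\vartheta=(\Theta,D)$, the risk of an estimator $\widetilde\Theta$ is

$$\mathcal R_\vartheta(\widetilde\Theta)=\mathbf E_\vartheta\,\big|D^{-1/2}(\widetilde\Theta-\Theta)D^{1/2}\big|_d^2,\qquad |B|_d^2=\frac1d\operatorname{tr}BB^\top. \tag{1.2}$$

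This risk does not depend on the choice of coordinates. For scalar $D$ it is the normalized Frobenius risk.

We study the regime $d\asymp T\to\infty$, $\delta\to0$. The matrix $A$ has $q=d(d+1)/2$ free entries, and $q/N\to\infty$ whenever $T\delta\to\infty$. Our aim is to find the minimax risk with its exact constant, and one estimator that attains it without knowing the parameter class.

## 1.2 Motivations

Galtchouk and Pergamenshchikov (2022) asked for efficient estimation, in the sense of Pinsker (1980), for diffusions with more parameters than observation times and without sparsity. Their starting point was the high-dimensional model of Fujimori (2019). Their theorems concern a scalar process, a drift in a Sobolev ellipsoid of order $k$, and $T\delta\to0$. In that setting only about $T^{1/(2k+1)}$ coefficients matter, and the observed information concentrates around its mean. Neither fact survives when the state itself is high-dimensional and the drift is dense.

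For high-dimensional states, the theory mainly gives rates under structural assumptions. Sparse drifts are treated by Fujimori (2019), Gaïffas and Matulewicz (2019), Ciołek et al. (2020) and Dexheimer and Strauch (2024). Nearly low-rank drifts are treated by Marushkevych et al. (2026). For dense drifts, Bento et al. (2011) used symmetric Wigner matrices to show that a time of order $d$ is needed to recover the signs of the entries. Costa et al. (2026) study inference on stability in large systems of this kind, and Tieplova et al. (2025) study Bayesian limits for non-sparse regression with time series features. To our knowledge, no exact minimax constant was known for a dense drift matrix with $d\asymp T$.

The closest methods come from covariance estimation. Ledoit and Péché (2011) and Ledoit and Wolf (2012) found the optimal shrinkage of sample eigenvalues for independent data, and Lam (2016) obtained it by sample splitting. Its Bayesian interpretation is discussed by Bun et al. (2017). Burda and Jarosz (2022) allow temporal correlation that is the same in all directions, and the preprint arXiv:2612.27209 treats shrinkage of asymmetric and lagged covariances.

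In (1.1), each eigenvalue of $A$ sets both the variance and the correlation time of its direction. For time series with such a structure, Liu et al. (2015) describe the limiting spectrum by a nonlinear integral equation. We solve the corresponding equation for (1.1) explicitly.

## 1.3 Key ideas

First, we close the path into a slightly longer loop. This changes the law of the data negligibly and makes a single Gram matrix $G$ sufficient.

Second, we give the eigenvectors of $A$ the uniform prior. The posterior mean is then a function of $G$. Integration by parts along plane rotations shows that this function is close to a step function. It is therefore stable when $G$ is perturbed by discretization, by estimating $D$, or by removing part of the sample. This yields the oracle inequality.

Third, the resolvent equation for the pair $(A,G)$ admits a Wiener–Hopf factorization whose phase is known explicitly. The classical relation between phase and modulus then gives the solution, and with it the constant. The form of the factorization was suggested by Matytsin's (1994) analysis of spherical integrals, which the proofs do not use.

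## 1.4 Organization of the paper

Section 2 states the conditions and defines the estimator. Section 3 introduces the periodic model. The theorems are stated in Sect. 4. Section 5 studies the posterior mean, and Sect. 6 computes the limit of its risk. The theorems are proved in Sect. 7. Two technical lemmas are in the Appendix.

# 2 Estimation method

Fix $0<a_*<a^*$ and $K>1$. We use two conditions.

$\mathbf A_1$) *The matrix $A$ is symmetric, with eigenvalues in $\mathbf I=[a_*,a^*]$.*

$\mathbf A_2$) $K^{-1}\le d/T\le K$.

No bound is imposed on $D$. The positive constants $c,C,T_*,\delta_*$ depend only on $a_*,a^*,K$, and we always take $T\ge T_*$ and $\delta\le\delta_*$. We write $\|\cdot\|$ for the operator norm and $\nu_\vartheta$ for the empirical distribution of the eigenvalues of $A$.

Set $\ell=T^{1/3}$, $N_0=\lfloor (T-2\ell)/\delta\rfloor$ and $T_0=N_0\delta$. From the first part of the sample we form

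$$\widehat G=\frac1{N_0}\sum_{j=0}^{N_0-1}y_{j\delta}y_{j\delta}^\top,\qquad 
\widehat D=\frac1{T_0}\sum_{j=0}^{N_0-1}(y_{(j+1)\delta}-y_{j\delta})(y_{(j+1)\delta}-y_{j\delta})^\top .$$

Let $w_1,\dots,w_d$ be the eigenvectors of $\widehat D^{-1}\widehat G$, normalized by $w_i^\top\widehat Dw_j=\mathbf 1_{\{i=j\}}$. They are the slow features of Wiskott and Sejnowski (2002). Almost surely $\widehat D$ is invertible and the eigenvalues are simple, since the exceptional samples form a proper algebraic set.

The last $\ell$ units of time are used to estimate the drift along these directions. Put

$$s=\delta\lceil T^{-1/6}/\delta\rceil,\qquad n=\lfloor\ell/s\rfloor-1,\qquad \Delta_l=y_{T-ls}-y_{T-(l+1)s},$$

$$\widehat B=-\frac1{ns^2}\sum_{l=1}^n\big(\Delta_l\Delta_{l-1}^\top+\Delta_{l-1}\Delta_l^\top\big).$$

The estimator is

$$\widehat\Theta=\sum_{i=1}^d\widehat a_i\,\widehat Dw_iw_i^\top,\qquad \widehat a_i=w_i^\top\widehat Bw_i. \tag{2.1}$$

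It does not use $a_*$, $a^*$ or $K$.

***Remark 2.1*** Replacing $y$ by $Py$, with $P$ invertible, replaces $\widehat\Theta$ by $P\widehat\Theta P^{-1}$. Taking $P=OD^{-1/2}$ with $O$ orthogonal shows that $\mathcal R_\vartheta(\widehat\Theta)$ depends on $\vartheta$ only through $\nu_\vartheta$. In the proofs we therefore take $D=I$, write $\mathbf E_A$ for the expectation, and take $A$ diagonal when convenient.

For symmetric matrices $B,H$, define

$$\mathcal E(B,H)=\min_{f:\mathbb R\to\mathbb R}|B-f(H)|_d^2 .$$

We also set

$$\widehat H=\widehat D^{-1/2}\widehat G\widehat D^{-1/2},\qquad \varkappa=\|\widehat D-I\|,\qquad \Gamma=\{\varkappa\le1/2\}.$$

**Proposition 2.1** *Under $\mathbf A_1$)–$\mathbf A_2$),*

$$\mathcal R_\vartheta(\widehat\Theta)\le \mathbf E_A\,\mathcal E(A,\widehat H)+C(T^{-1/6}+\delta^{1/2}).$$

***Proof*** The two parts of the sample are at least $\ell$ apart. By the Markov property, their mutual information is at most $-\frac d2\ln(1-e^{-2a_*\ell})$. Their joint law is thus within $C\sqrt d\,e^{-a_*\ell}$ of the product law in total variation.

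The loss is at most $C(1+\|\widehat D\|\,\|\widehat D^{-1}\|^3\|\widehat B\|^2)$. By Lemma A.2, its second moment is polynomial in $T$ under both laws, and $\Gamma^c$ is exponentially unlikely. By the Cauchy–Schwarz inequality we may therefore, at a cost $C/T$, assume that the two parts are independent and restrict the loss to $\Gamma$.

Since $\mathbf E_Ay_ty_0^\top=e^{-|t|A}(2A)^{-1}$, we have

$$\mathbf E_A\widehat B=s^{-2}A^{-1}(I-e^{-sA})^2,\qquad \|\mathbf E_A\widehat B-A\|\le Cs .$$

For fixed $w$, the Gaussian vector $(w^\top\Delta_l)_l$ has covariance at most $s|w|^2I$, by (A.1). The variance formula for Gaussian quadratic forms gives

$$\operatorname{Var}(w^\top\widehat Bw)\le \frac{4|w|^4}{ns^2}\le C|w|^4T^{-1/6}.$$

The vectors $u_i=\widehat D^{1/2}w_i$ form an orthonormal eigenbasis of $\widehat H$, and $|w_i-u_i|\le C\varkappa$ on $\Gamma$. Put $\widehat A=\sum_i\widehat a_iu_iu_i^\top$, and let $\mathbf E'$ denote expectation given the first part. On $\Gamma$,

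$$\mathbf E'|\widehat A-A|_d^2=\mathcal E(A,\widehat H)+\frac1d\sum_i\mathbf E'(\widehat a_i-u_i^\top Au_i)^2\le\mathcal E(A,\widehat H)+C(\varkappa^2+s^2+T^{-1/6}).$$

The right side is bounded. Moreover, $\widehat\Theta=\widehat D^{1/2}\widehat A\widehat D^{-1/2}$, so $|\widehat\Theta-\widehat A|_d\le C\varkappa|\widehat A|_d$ on $\Gamma$. Passing from $\widehat A$ to $\widehat\Theta$ thus adds at most $C\varkappa$. It remains to use $s\le T^{-1/6}+\delta$ and the bound $\mathbf E_A\varkappa^2\le C\delta$ of Lemma A.2. □

# 3 Periodic model

Let $L=T+\ell$ and $\omega_k=2\pi k/L$. Let $(\phi_k)_{k\in\mathbb Z}$ be the real orthonormal trigonometric basis on $[0,L]$, where $\phi_k$ has frequency $|\omega_k|$. Denote by $\mathbf P_A^\circ$ the law of

$$y_t=\sum_{k\in\mathbb Z}\xi_k\phi_k(t),\qquad \xi_k\sim\mathcal N(0,\Sigma_k)\ \text{independent},\qquad \Sigma_k=(A^2+\omega_k^2)^{-1}. \tag{3.1}$$

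This is the periodic Ornstein–Uhlenbeck process. Its Gram matrix is

$$G=\frac1L\int_0^Ly_ty_t^\top dt=\frac1L\sum_k\xi_k\xi_k^\top .$$

By Poisson summation, its coordinate along an eigenvector of $A$ with eigenvalue $a$ has covariance function

$$R_a(t)=\frac{e^{-a|t|}}{2a}+\frac{\cosh(at)}{a(e^{aL}-1)},\qquad |t|\le L. \tag{3.2}$$

**Proposition 3.1** *The laws of $(y_t)_{0\le t\le T}$ under $\mathbf P_A$ and $\mathbf P_A^\circ$ differ by at most $C\sqrt d\,e^{-a_*\ell}$ in total variation.*

***Proof*** We verify the classical fact that the two processes have the same bridges. Consider one coordinate, and subtract from it the combination of $e^{at}$ and $e^{-at}$ that agrees with it at $0$ and $T$. This operation annihilates the last term of $R_a(t-u)$ in either variable. It also annihilates the covariances with $y_0$ and $y_T$. Under both measures, the remainder therefore has the same law and is independent of $(y_0,y_T)$.

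The two covariance matrices of $(y_0,y_T)$ are uniformly nondegenerate and differ by $O(e^{-a_*\ell})$. Summing over the coordinates, the Kullback–Leibler divergence is at most $Cde^{-2a_*\ell}$. Pinsker's inequality concludes. □

**Proposition 3.2** *One has $\mathbf E_A^\circ\,|G-\widehat H|_d\mathbf 1_\Gamma\le C(T^{-1/3}+\delta^{1/2})$.*

***Proof*** For diagonal $A$ and a signed measure $\mu$ on $[0,L]$,

$$\operatorname{Var}\int y^i_ty^j_t\,\mu(dt)=(1+\mathbf 1_{\{i=j\}})\iint\rho(t-u)\,\mu(dt)\mu(du),\qquad \rho=R_{a_i}R_{a_j}.$$

By (3.2), $\int_{-L}^L(|\rho|+|\rho'|)\le C$.

The matrix $\widehat G-G$ is centered and corresponds to $\mu=\mu_1+\mu_2$. Here $\mu_1$ is the uniform law on $\{j\delta\}_{j<N_0}$ minus the uniform law on $[0,T_0]$, and $\mu_2$ is the latter minus the uniform law on $[0,L]$.

We have $|\int\rho(t-u)\mu_1(dt)|\le C/N_0$ for all $u$. The density of $\mu_2$ has squared $\mathcal L_2$ norm $1/T_0-1/L\le C\ell/T^2$. Each entry of $\widehat G-G$ thus has variance at most $C(\delta/T+\ell/T^2)$, and

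$$\mathbf E_A^\circ|\widehat G-G|_d^2\le C(\delta+T^{-2/3}).$$

Taking $\mu$ uniform on $[0,L]$ gives $\mathbf E_A^\circ|G|_d^2\le C$.

On $\Gamma$ we have $|\widehat H-\widehat G|_d\le C\varkappa|\widehat G|_d$. Lemma A.2 and Proposition 3.1 give $\mathbf E_A^\circ\varkappa^2\mathbf 1_\Gamma\le C(\delta+1/T)$. The Cauchy–Schwarz inequality completes the proof. □

# 4 Main results

**Oracle inequality.** Define the oracle risk

$$\mathcal R_T^*(A)=\inf_{\widetilde\Theta}\ \sup_{O\in\mathrm O(d)}\mathcal R_{(OAO^\top,\,I)}(\widetilde\Theta). \tag{4.1}$$

Here and below, the infimum runs over all measurable functions of the continuous path $(y_t)_{0\le t\le T}$. In (4.1) the diffusion matrix and the eigenvalues of $A$ are known.

**Theorem 4.1** *Assume $\mathbf A_1$)–$\mathbf A_2$). For all $T\ge T_*$, $\delta\le\delta_*$ and $\vartheta$,*

$$\mathcal R_T^*(A)\le\mathcal R_\vartheta(\widehat\Theta)\le\mathcal R_T^*(A)+C\big(T^{-1/6}+\delta^{1/4}\big). \tag{4.2}$$

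**Adaptive efficiency.** For a probability measure $\nu$ on $\mathbf I$ and $\gamma,\lambda>0$, put $U(t)=\int(a^2+t^2)^{-1}\nu(da)$ and

$$g(a,\lambda)=\frac1\lambda\exp\Big\{-\frac2\pi\int_0^\infty\frac{t}{a^2+t^2}\operatorname{arccot}\big(2t(\lambda+\gamma U(t))\big)\,dt\Big\}. \tag{4.3}$$

Proposition 6.1 shows that there is a unique law $\Pi$ of a pair $(\mathsf a,\mathsf x)\in\mathbf I\times[0,\infty)$ such that

$$\mathsf a\sim\nu,\qquad \mathbf E\big[(\mathsf x+\lambda)^{-1}\mid\mathsf a\big]=g(\mathsf a,\lambda)\quad\text{for all }\lambda>0. \tag{4.4}$$

The efficiency constant is

$$\Psi(\nu,\gamma)=\mathbf E\operatorname{Var}(\mathsf a\mid\mathsf x). \tag{4.5}$$

**Theorem 4.2** *The function $\Psi$ is jointly continuous, with the weak topology on $\nu$. For $K^{-1}\le\gamma\le K$,*

$$c\operatorname{Var}(\nu)^2\le\Psi(\nu,\gamma)\le\operatorname{Var}(\nu).$$

*If $T\to\infty$ and $\delta\to0$ under $\mathbf A_2$), then, uniformly over $\vartheta$ satisfying $\mathbf A_1$),*

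$$\mathcal R_\vartheta(\widehat\Theta)=\Psi(\nu_\vartheta,d/T)+o(1).$$

Call a nonempty set of parameters satisfying $\mathbf A_1$) a *spectral class* if membership depends only on $\nu_\vartheta$.

**Theorem 4.3** *Let $T\to\infty$ and $\delta\to0$ under $\mathbf A_2$). For any sequence of spectral classes $\mathcal C_d$,*

$$\inf_{\widetilde\Theta}\sup_{\vartheta\in\mathcal C_d}\mathcal R_\vartheta(\widetilde\Theta)=\sup_{\vartheta\in\mathcal C_d}\Psi(\nu_\vartheta,d/T)+o(1).$$

*If $\sup_{\vartheta\in\mathcal C_d}\operatorname{Var}(\nu_\vartheta)$ stays away from zero, then $\widehat\Theta$ is asymptotically efficient:*

$$\frac{\inf_{\widetilde\Theta}\sup_{\vartheta\in\mathcal C_d}\mathcal R_\vartheta(\widetilde\Theta)}{\sup_{\vartheta\in\mathcal C_d}\mathcal R_\vartheta(\widehat\Theta)}\longrightarrow1 .$$

*In particular, let $a_0\in\mathbf I$, $r>0$ and $d/T\to\gamma$. On the class defined by $|A-a_0I|_d^2\le r$, both the minimax risk and the maximal risk of $\widehat\Theta$ tend to the Pinsker constant*

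$$\max\Big\{\Psi(\nu,\gamma):\ \nu(\mathbf I)=1,\ \int(a-a_0)^2\nu(da)\le r\Big\}>0 .$$

**Explicit form of the constant.** Introduce

$$\mathcal X(\zeta)=\frac1{2\zeta}+\gamma\int\frac{\nu(da)}{a^2-\zeta^2}. \tag{4.6}$$

Part (i) below covers the spectrum of every finite matrix. Part (ii) covers the limiting spectrum of a dense Wigner interaction.

**Theorem 4.4** *(i) Let $\nu$ consist of atoms $\alpha_1<\dots<\alpha_p$. For $x>0$, the equation $\mathcal X(\zeta)=x$ has at most one root with positive imaginary part. Denote it by $\zeta_p(x)$, and let $\mathcal B$ be the set of $x$ for which it exists. For $x\in\mathcal B$ there is exactly one root $\zeta_j(x)$ in each interval $(\alpha_j,\alpha_{j+1})$. Put*

$$\pi_i(x)=\frac{\prod_{j<p}(\zeta_j(x)^2-\alpha_i^2)}{\prod_{j\ne i}(\alpha_j^2-\alpha_i^2)} .$$

*Then*

$$\Psi(\nu,\gamma)=\frac1{\pi\gamma}\int_{\mathcal B}\operatorname{Im}\big(\zeta_p(x)^2\big)\sum_{i<j}(\alpha_i-\alpha_j)^2\pi_i(x)\pi_j(x)\,dx. \tag{4.7}$$

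*(ii) Let $\nu$ be the semicircle law with variance $v>0$ and mean $a_0>2\sqrt v$, and put $\beta=\gamma/v$. Then*

$$\Psi(\nu,\gamma)=\int a^2\left(1-\frac{(1+\beta a_0)^2}{1+\beta^2a_0a+\beta\sqrt{(a+a_0)^2-4v}}\right)\nu(da). \tag{4.8}$$

***Remark 4.1*** As $v\to0$ with $\beta$ fixed, Taylor expansion of (4.8) gives $\Psi\sim v\gamma a_0/(v+\gamma a_0)$. This is Pinsker's value for a ball of squared radius $v$ in white noise of total variance $\gamma a_0$. The classical constant is thus the weak interaction limit of (4.8).

**The role of reversibility.** For $D=I$, definitions (1.2) and (4.1) also make sense for a stable nonsymmetric $\Theta$.

**Theorem 4.5** *For every $b\in[1,2)$ there are $K_0,c_0>0$ with the following property. For all large $d$ there is $T\in[d,K_0d]$ such that*

$$\inf_{\widetilde\Theta}\ \sup_{\|\Theta-I\|\le1/2}\Big(\mathcal R_{(\Theta,I)}(\widetilde\Theta)-b\,\mathcal R_T^*(\Theta)\Big)\ge c_0 .$$

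Thus no estimator satisfies (4.2) for general stable drifts, even with continuous data and known $D$.

# 5 Properties of the model (3.1)

Let $\mathbf A=OAO^\top$ with $O$ Haar distributed, and let the data have law $\mathbf P^\circ_{\mathbf A}$. Write $\mathbf E^\circ$ for the joint expectation and $\langle\cdot\rangle$ for the posterior expectation. Set

$$M=\langle\mathbf A\rangle,\qquad r_T(A)=\mathbf E^\circ|\mathbf A-M|_d^2 .$$

The determinants of the $\Sigma_k$ do not depend on $O$. Conditioning on finitely many $\xi_k$ and using martingale convergence, we find that the posterior density is proportional to

$$\exp\{-\tfrac L2\operatorname{tr}(\mathbf A^2G)\}. \tag{5.1}$$

In this section, matrix entries refer to an orthonormal eigenbasis $(e_i)$ of $G$, with eigenvalues $(x_i)$. Put $m_i=\langle\mathbf A_{ii}\rangle\in\mathbf I$ and $\sigma_i=\langle(\mathbf A^2)_{ii}\rangle$.

**Proposition 5.1** *The matrix $M$ is diagonal, $\sigma_i$ is a nonincreasing function of $x_i$, and*

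$$(m_i-m_j)^2\le L\,|x_i-x_j|\,|\sigma_i-\sigma_j|\,\langle\mathbf A_{ij}^2\rangle. \tag{5.2}$$

***Proof*** The prior and (5.1) are invariant under the reflection $e_i\mapsto-e_i$. Hence $M_{ij}=0$ for $i\ne j$.

Fix $i\ne j$, and put $S=\mathbf A^2$ and $E=e_ie_j^\top-e_je_i^\top$. Let $\partial$ be the derivative at $\theta=0$ along $\mathbf A\mapsto e^{\theta E}\mathbf Ae^{-\theta E}$. Then

$$\partial\mathbf A_{ij}=\mathbf A_{jj}-\mathbf A_{ii},\qquad \partial S_{ij}=S_{jj}-S_{ii},\qquad \partial\,\tfrac L2\operatorname{tr}(SG)=L(x_i-x_j)S_{ij}.$$

Invariance of the prior gives $\langle\partial f\rangle=L(x_i-x_j)\langle fS_{ij}\rangle$ for smooth $f$. Therefore

$$\sigma_j-\sigma_i=L(x_i-x_j)\langle S_{ij}^2\rangle,\qquad m_j-m_i=L(x_i-x_j)\langle\mathbf A_{ij}S_{ij}\rangle .$$

The first identity proves monotonicity. Applying the Cauchy–Schwarz inequality to the second and substituting the first gives (5.2). □

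**Proposition 5.2** *For every partition of $\mathbb R$ into intervals of length $\eta$, there is a data dependent function $f:\mathbb R\to\mathbf I$, constant on each interval, such that*

$$|M-f(G)|_d^2\le C\eta. \tag{5.3}$$

*Moreover, for every symmetric matrix $H$,*

$$\mathcal E(M,H)\le C\,|G-H|_d^{1/2}. \tag{5.4}$$

***Proof*** For a given interval, let $J$ be the set of indices $i$ for which $x_i$ lies in it. Let $f$ equal the average $\bar m_J$ of $(m_i)_{i\in J}$ there, or $a_*$ if $J$ is empty. Since $\sum_j\langle\mathbf A_{ij}^2\rangle=\sigma_i\le(a^*)^2$, inequality (5.2) gives

$$\sum_{i\in J}(m_i-\bar m_J)^2=\frac1{2|J|}\sum_{i,j\in J}(m_i-m_j)^2\le\frac{L\eta(a^*)^2}2\Big(\max_J\sigma_i-\min_J\sigma_i\Big).$$

By monotonicity, these oscillations sum to at most $(a^*)^2$. Dividing by $d$ proves (5.3).

Let $(h_j,u_j)$ be the eigenpairs of $H$. The numbers $p_{ij}=(e_i^\top u_j)^2/d$ sum to one, and

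$$|f(G)-f(H)|_d^2=\sum_{i,j}p_{ij}\big(f(x_i)-f(h_j)\big)^2 .$$

Shift the partition uniformly at random. It separates $x_i$ from $h_j$ with probability at most $|x_i-h_j|/\eta$. For some shift, the last sum is thus at most

$$\frac{(a^*)^2}{\eta}\sum_{i,j}p_{ij}|x_i-h_j|\le\frac{(a^*)^2}\eta|G-H|_d .$$

Hence $\mathcal E(M,H)\le C(\eta+|G-H|_d/\eta)$ for every $\eta>0$. Optimizing in $\eta$ gives (5.4). □

# 6 Sharp constant

In this section $d\to\infty$, $d/T\to\gamma$, and the spectral measure of $A$ tends weakly to $\nu$. Define the random probability measure $\Pi_d$ on $\mathbf I\times[0,\infty)$ by

$$\int\varphi(a)\psi(x)\,d\Pi_d=\frac1d\operatorname{tr}\varphi(A)\psi(G).$$

Its law under $\mathbf P_A^\circ$ depends only on the eigenvalues of $A$.

**Proposition 6.1** *There is a unique law $\Pi$ satisfying (4.4), and $\Pi_d\to\Pi$ weakly in probability.*

***Proof*** *Step 1: the limiting equation.* This step is the usual resolvent argument; compare Liu et al. (2015). Fix $\lambda>0$ and a continuous function $\varphi$. Put $Q=(G+\lambda)^{-1}$ and $Q_k=(G-\xi_k\xi_k^\top/L+\lambda)^{-1}$. By the Sherman–Morrison formula,

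$$\frac1d\operatorname{tr}\varphi(A)(I-\lambda Q)=\frac1L\sum_k\frac{d^{-1}\xi_k^\top\varphi(A)Q_k\xi_k}{1+L^{-1}\xi_k^\top Q_k\xi_k}. \tag{6.1}$$

Given $Q_k$, the numerator has mean $d^{-1}\operatorname{tr}\Sigma_k\varphi(A)Q_k$ and variance $O(\|\Sigma_k\|^2/d)$. The matrix $Q-Q_k$ has rank at most one and norm at most $1/\lambda$. Up to $O(\|\Sigma_k\|/\sqrt d)$ in $\mathcal L_2$, the numerator therefore equals

$$\frac1d\operatorname{tr}\Sigma_k\varphi(A)Q=\int\frac{\varphi(a)\,d\Pi_d}{(a^2+\omega_k^2)(x+\lambda)} .$$

The same argument applies to the denominator, which is at least one. Since $L^{-1}\sum_k\|\Sigma_k\|\le C$, these substitutions change (6.1) by $O(d^{-1/2})$ in $\mathcal L_1$. The resulting summand has uniformly bounded variation in $\omega$. We may thus replace $L^{-1}\sum_k$ by $(2\pi)^{-1}\int d\omega$, with error $O(1/L)$.

As $\mathbf E_A^\circ\int x\,d\Pi_d\le C$, the laws of $\Pi_d$ are tight. Let $\Pi$ be a limit in distribution. Its first marginal is $\nu$. Write $g(a)=\int(x+\lambda)^{-1}\Pi(dx\mid a)$. The functionals above are weakly continuous, so almost surely, for every rational $\lambda>0$,

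$$g(a)\big(\lambda+h(a)\big)=1\quad\nu\text{-a.e.}, \tag{6.2}$$

where

$$F(\zeta)=1+\gamma\int\frac{g(a)\,\nu(da)}{a^2-\zeta^2},\qquad h(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(\zeta^2+\omega^2)F(i\omega)}\quad(\operatorname{Re}\zeta>0).$$

*Step 2: factorization.* For $\operatorname{Re}\zeta>0$ and $\zeta\notin\operatorname{supp}\nu$,

$$\frac{F(\zeta)-F(i\omega)}{\zeta^2+\omega^2}=\gamma\int\frac{g(a)\,\nu(da)}{(a^2-\zeta^2)(a^2+\omega^2)} .$$

Divide by $2\pi F(i\omega)$ and integrate in $\omega$. This gives

$$F(\zeta)h(\zeta)-\frac1{2\zeta}=\gamma\int\frac{g(a)h(a)}{a^2-\zeta^2}\,\nu(da).$$

By (6.2), $gh=1-\lambda g$. Hence

$$\big(\lambda+h(\zeta)\big)F(\zeta)=\lambda+\mathcal X(\zeta). \tag{6.3}$$

The right side no longer contains the unknown function $g$.

*Step 3: solution.* Put $Z(\zeta)=\zeta(\lambda+h(\zeta))$. This function is analytic in the right half-plane. It has positive real part there, because $\zeta/(\zeta^2+\omega^2)$ does. Since $F(it)\ge1$, identity (6.3) extends $Z$ across the imaginary axis and shows that

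$$Z(\zeta)=\lambda\zeta+O(1)\quad(|\zeta|\to\infty),\qquad Z(it)=\frac{1+2it(\lambda+\gamma U(t))}{2F(it)}. \tag{6.4}$$

Let $\Lambda(\zeta)=\ln Z(\zeta)-\ln(\lambda\zeta)$. This function is real on $(0,\infty)$, is $O(1/|\zeta|)$ at infinity, and has only a logarithmic singularity at zero. Cauchy's formula in the right half-plane, with kernel $(\zeta-a)^{-1}+(\zeta+a)^{-1}$, gives

$$\Lambda(a)=-\frac2\pi\int_0^\infty\frac{t\operatorname{Im}\Lambda(it)}{a^2+t^2}\,dt. \tag{6.5}$$

By (6.4), $\operatorname{Im}\Lambda(it)=-\operatorname{arccot}(2t(\lambda+\gamma U(t)))$ for $t>0$. Thus $g(a)=a/Z(a)=\lambda^{-1}e^{-\Lambda(a)}$ is given by (4.3).

These transforms determine the conditional laws $\Pi(dx\mid a)$. Every limit is therefore the same nonrandom measure. By continuity in $\lambda$, it satisfies (4.4). □

**Proposition 6.2** *One has $r_T(A)\to\Psi(\nu,\gamma)$.*

***Proof*** For bounded continuous $f$, optimality of the posterior mean gives

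$$r_T(A)\le\mathbf E^\circ|\mathbf A-f(G)|_d^2\longrightarrow\int(a-f(x))^2d\Pi .$$

The infimum of the right side over such $f$ is $\Psi$. Hence $\limsup r_T(A)\le\Psi$.

Conversely, take a partition into intervals $J$ of length $\eta$ whose endpoints are not atoms of $\mathsf x$. Put

$$V(\Pi')=\sum_J\min_{m\in\mathbf I}\int_{\{x\in J\}}(a-m)^2d\Pi' .$$

By (5.3), $r_T(A)^{1/2}\ge(\mathbf E_A^\circ V(\Pi_d))^{1/2}-C\sqrt\eta$. Each term of $V$ is nonnegative and continuous at $\Pi$. Fatou's lemma gives $\liminf\mathbf E_A^\circ V(\Pi_d)\ge V(\Pi)\ge\Psi$. Let $\eta\to0$. □

# 7 Proofs

## 7.1 Proof of Theorem 4.1

The first inequality in (4.2) follows from Remark 2.1.

Any estimator in (4.1) can be projected onto $\{B:|B|_d\le a^*\}$ without increasing its loss, which then becomes bounded. Applying it to the periodic data and using Proposition 3.1, we obtain

$$r_T(A)\le\mathcal R_T^*(A)+C/T. \tag{7.1}$$

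Let $\widehat M$ be the orthogonal projection of $M$ onto the space of matrices $f(\widehat H)$. It is a function of the periodic data, so $\mathbf A-M$ and $M-\widehat M$ are orthogonal in mean square. By rotation invariance,

$$\mathbf E_A^\circ\,\mathcal E(A,\widehat H)\le\mathbf E^\circ|\mathbf A-\widehat M|_d^2=r_T(A)+\mathbf E^\circ\mathcal E(M,\widehat H).$$

By (5.4), Propositions 3.1–3.2 and Lemma A.2,

$$\mathbf E^\circ\mathcal E(M,\widehat H)\le C\big(\mathbf E^\circ|G-\widehat H|_d\mathbf 1_\Gamma\big)^{1/2}+C\,\mathbf P_A^\circ(\Gamma^c)\le C(T^{-1/6}+\delta^{1/4}).$$

Since $\mathcal E(A,\widehat H)\le(a^*)^2$, Proposition 3.1 transfers the bound to $\mathbf P_A$. Proposition 2.1 then gives

$$\mathcal R_\vartheta(\widehat\Theta)\le r_T(A)+C(T^{-1/6}+\delta^{1/4}). \tag{7.2}$$

Together with (7.1), this proves (4.2). □

## 7.2 Proofs of Theorems 4.2 and 4.3

Let $(\nu_j,\gamma_j)\to(\nu,\gamma)$. By Proposition 6.2 we can choose models of dimensions $d_j\to\infty$ whose spectral measure, ratio $d_j/T_j$ and Bayes risk are within $1/j$ of $\nu_j$, $\gamma_j$ and $\Psi(\nu_j,\gamma_j)$. Applying the proposition to this sequence shows that $\Psi$ is continuous.

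By compactness, it follows that $r_T(A)-\Psi(\nu_\vartheta,d/T)\to0$ uniformly. By (4.2), (7.1) and (7.2), the same holds with $r_T(A)$ replaced by $\mathcal R_T^*(A)$ or $\mathcal R_\vartheta(\widehat\Theta)$.

The bound $\Psi\le\operatorname{Var}(\nu)$ is clear from (4.5). For the lower bound, $\operatorname{tr}M=\operatorname{tr}A$ implies

$$\operatorname{Var}(\nu_\vartheta)=r_T(A)+\frac1{2d^2}\mathbf E^\circ\sum_{i,j}(m_i-m_j)^2 .$$

By (5.2) and the Cauchy–Schwarz inequality,

$$\frac1{d^2}\mathbf E^\circ\sum_{i,j}|m_i-m_j|\le a^*\Big(\frac L{d^3}\mathbf E^\circ\sum_{i,j}|x_i-x_j|\Big)^{1/2}\Big(\frac1d\mathbf E^\circ\sum_{i\ne j}\langle\mathbf A_{ij}^2\rangle\Big)^{1/2}\le C\sqrt{r_T(A)} .$$

The $m_i$ and $r_T(A)$ are bounded, so $\operatorname{Var}(\nu_\vartheta)\le C\sqrt{r_T(A)}$. Passing to the limit completes the proof of Theorem 4.2.

A spectral class containing $\vartheta$ contains every $(OAO^\top,I)$. Its minimax risk thus lies between $\sup\mathcal R_T^*(A)$ and $\sup\mathcal R_\vartheta(\widehat\Theta)$. With Theorem 4.2, this proves the first two claims of Theorem 4.3.

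Finally, every $\nu$ with $\int(a-a_0)^2d\nu\le r$ is a limit of $d$-point empirical measures satisfying the same constraint. To see this, contract $\nu$ slightly towards $a_0$ and discretize. Continuity of $\Psi$ gives the last claim. □

## 7.3 Proof of Theorem 4.4

(i) Let $\nu_i=\nu(\{\alpha_i\})$ and $g_i(z)=\mathbf E[(\mathsf x-z)^{-1}\mid\mathsf a=\alpha_i]$ for $z\notin[0,\infty)$. Write

$$F_z(\zeta)=1+\gamma\sum_{i=1}^p\frac{\nu_ig_i(z)}{\alpha_i^2-\zeta^2}=\prod_{j=1}^p\frac{\zeta_j(z)^2-\zeta^2}{\alpha_j^2-\zeta^2}.$$

On the imaginary axis, $F_z$ is positive if $z<0$ and nonreal if $z$ is nonreal. We may therefore choose $\operatorname{Re}\zeta_j(z)>0$. Symmetric polynomials in the $\zeta_j(z)$ are then analytic in $z$. Comparing residues gives

$$\gamma\nu_ig_i(z)=\frac{\prod_{j}(\zeta_j(z)^2-\alpha_i^2)}{\prod_{j\ne i}(\alpha_j^2-\alpha_i^2)}. \tag{7.3}$$

For $z=-\lambda<0$, the $\zeta_j$ are distinct positive zeros of $F_z$ with $F_z'(\zeta_j)>0$. By (6.3), $\mathcal X(\zeta_j)=z$ and $\mathcal X'(\zeta_j)>0$. Thus $\prod_j(\zeta-\zeta_j(z))$ divides the polynomial

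$$P_z(\zeta)=\zeta(\mathcal X(\zeta)-z)\prod_i(\alpha_i^2-\zeta^2),$$

which has degree $2p+1$. By analytic continuation, this holds for all $z\notin[0,\infty)$.

Since $\mathcal X'(\zeta_j)>0$, the $\zeta_j(z)$ enter the upper half-plane when $z$ does. They remain there, because $P_z$ has no real root when $\operatorname{Im}z>0$.

For $x>0$, the signs of $\mathcal X$ near its poles show that $P_x$ has a root in each of the intervals $(\alpha_j,\alpha_{j+1})$, $(-\alpha_{j+1},-\alpha_j)$ and $(-\alpha_1,0)$. This accounts for $2p-1$ roots and leaves at most one nonreal conjugate pair.

Now let $z\to x$ from the upper half-plane. The roots stay bounded, so by (7.3) each $g_i$ is bounded near $x$. The conditional laws thus have densities $\pi^{-1}\operatorname{Im}g_i(x+i0)$ on $(0,\infty)$. They have no atom at zero, since (4.3) gives $\lambda g(a,\lambda)\to0$ as $\lambda\downarrow0$.

If $x\notin\mathcal B$, all roots of $P_x$ are real and the densities vanish. If $x\in\mathcal B$, the only roots in the closed first quadrant are $\zeta_1(x),\dots,\zeta_p(x)$, so these are the limits of the $\zeta_j(z)$. Hence

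$$\Pi(\{\alpha_i\}\times dx)=\frac{\operatorname{Im}(\zeta_p(x)^2)}{\pi\gamma}\,\pi_i(x)\,\mathbf 1_{\mathcal B}(x)\,dx .$$

Lagrange interpolation gives $\sum_i\pi_i(x)=1$. The $\pi_i(x)$ are therefore the conditional probabilities of $\mathsf a$ given $\mathsf x=x$, and (4.7) follows.

(ii) Put $\lambda=\beta/2$. We first show that

$$\mathbf E[\mathsf a\mid\mathsf x]=\frac{1+\beta a_0}{2(\mathsf x+\lambda)}. \tag{7.4}$$

Enlarge $\mathbf I$, if needed, so that its interior contains $\operatorname{supp}\nu$. Give $A$ the prior density proportional to

$$\chi^2(\|A-a_0I\|)\exp\Big\{-\frac d{4v}\operatorname{tr}(A-a_0I)^2\Big\}.$$

Here the smooth cutoff $\chi$ equals one near $[0,2\sqrt v]$ and confines the spectrum to $\mathbf I$. For the Gaussian orthogonal ensemble, the spectral measure tends to $\nu$ and $\|A-a_0I\|\to2\sqrt v$ in probability. The same is therefore true under this prior. Also, the gradient of $\ln\chi^2(\|A-a_0I\|)$ has bounded mean square in Frobenius norm.

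By the product formula for $\sinh$, the likelihood in (3.1) is proportional to

$$\det\sinh(LA/2)\,\exp\{-\tfrac L2\operatorname{tr}A^2G\}.$$

The posterior mean $M$ commutes with $G$, by the reflection argument of Proposition 5.1. The gradient of the log posterior density has posterior mean zero, so

$$M\Big(G+\frac d{2vL}\Big)=\frac12\langle\coth(LA/2)\rangle+\frac{da_0}{2vL}I+\frac1L\langle\nabla\ln\chi^2\rangle .$$

Thus $|M-\frac12(1+\beta a_0)(G+\lambda)^{-1}|_d\to0$ in mean square. For bounded continuous $\psi$ we have $\mathbf E\operatorname{tr}A\psi(G)=\mathbf E\operatorname{tr}M\psi(G)$. Dividing by $d$ and applying Proposition 6.1 conditionally on $A$ gives (7.4). Consequently,

$$\Psi=\int a^2\nu(da)-\frac{1+\beta a_0}2\int a\,g(a,\lambda)\,\nu(da). \tag{7.5}$$

It remains to compute $g$ at this value of $\lambda$. On the right half-plane, let $S(\zeta)=\sqrt{(\zeta+a_0)^2-4v}$ be the branch with positive real part. Put

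$$Z_0(\zeta)=\frac{1+\beta^2a_0\zeta+\beta S(\zeta)}{2(1+\beta a_0)} .$$

Then $\operatorname{Re}Z_0>0$ and $Z_0(\zeta)=\lambda\zeta+O(1)$.

Write $S(it)=S_1+iS_2$, so that $S_1S_2=a_0t$. The semicircle identity

$$\int\frac{\nu(da)}{a+\zeta}=\frac{\zeta+a_0-S(\zeta)}{2v}$$

gives $2t(\lambda+\gamma U(t))=\beta S_2$. On the other hand,

$$1+i\beta^2a_0t+\beta S(it)=(1+\beta S_1)(1+i\beta S_2).$$

By (6.4), $Z_0$ and $Z$ have the same argument on the imaginary axis. Formula (6.5) applies to both, so $Z=Z_0$. Substituting $g(a,\lambda)=a/Z_0(a)$ into (7.5) gives (4.8). □

## 7.4 Proof of Theorem 4.5

In this proof $c$ and $C$ are absolute constants. Fix a small $\varepsilon>0$ and consider matrices with $\|\Theta-I\|\le\varepsilon$.

The stationary covariance $\Sigma=\int_0^\infty e^{-t\Theta}e^{-t\Theta^\top}dt$ has eigenvalues between $(2+2\varepsilon)^{-1}$ and $(2-2\varepsilon)^{-1}$. By Duhamel's formula, it is $C$-Lipschitz in $\Theta$ for the Frobenius norm $\|\cdot\|_F$. Girsanov's theorem then gives two bounds, which include the contribution of $y_0$. The Kullback–Leibler divergence between two path laws is at most $C(T+1)\|\Theta-\Theta'\|_F^2$. The Fisher information for each entry of $\Theta$ is at most $T/(2-2\varepsilon)+C$.

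Set $\tau_k=\varepsilon^{-4}(1+\varepsilon)^k$ and $t_k=\tau_kd$ for $0\le k\le m=\lceil\varepsilon^{-3}\rceil$.

*Step 1: a lower bound for all estimators.* Let $\mu$ be the law of $I+\varepsilon Y/4$, where $Y\in\mathbb R^{d\times d}$ has density proportional to $\chi^2(\|Y\|)e^{-d\|Y\|_F^2/2}$. Here $\chi$ is smooth, equals one on $[0,3]$ and vanishes beyond $4$.

Without the cutoff, $\|Y\|\le3$ with probability tending to one. The total Fisher information of $\mu$ is thus at most $Cd^3/\varepsilon^2$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes quadratic risk for $d^2$ parameters from below by $d^4$ divided by the sum of the total informations of data and prior. Hence every estimator at time $t_k$ satisfies

$$\tau_k\int\mathcal R_{(\Theta,I)}(\widetilde\Theta)\,\mu(d\Theta)\ge\frac{\tau_k}{\tau_k/(2-2\varepsilon)+C\varepsilon^{-2}}\ge2-C\varepsilon. \tag{7.6}$$

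*Step 2: an upper bound for the oracle.* Fix $\Theta$, and let $\boldsymbol\Theta=O\Theta O^\top$ with $O$ Haar distributed. Let $M_t$ be its posterior mean given the path up to time $t$, and let $\mathcal I(t)$ be its mutual information with that path. The Bayes estimator $M_t$ has constant risk on the orbit, so $\mathcal R_t^*(\Theta)=\mathbf E|\boldsymbol\Theta-M_t|_d^2$.

Every rotation is $e^E$ with $E$ antisymmetric and $\|E\|_F\le\pi\sqrt d$. The exponential is 1-Lipschitz on antisymmetric matrices. Thus $\mathrm O(d)$ has a $\sqrt{d/\tau_m}$-net with at most $2(1+2\pi\sqrt{\tau_m})^{d(d-1)/2}$ points. Comparing with the uniform mixture over this net, as in Yang and Barron (1999), gives

$$\mathcal I(t_m)\le d^2\big(\tfrac14\ln\tau_m+C\big). \tag{7.7}$$

By the identity of Kadota et al. (1971), and because further conditioning reduces mean square error,

$$\mathcal I(t_k)-\mathcal I(t_{k-1})=\frac12\mathbf E\int_{t_{k-1}}^{t_k}|(\boldsymbol\Theta-M_t)y_t|^2dt\ge\frac12\mathbf E\int_{t_{k-1}}^{t_k}|(\boldsymbol\Theta-M_{t_k})y_t|^2dt .$$

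The spectral density of $y$ has norm $\|(\Theta+i\omega)^{-1}\|^2\le4$. Lemma A.1 therefore applies to the average of $y_ty_t^\top$ over $[t_{k-1},t_k]$, with $\rho=4/(t_k-t_{k-1})\le4\varepsilon^3/d$. For small $\varepsilon$, this average is at least $(\frac12-2\varepsilon)I$ outside an event of probability $e^{-d}$. The loss is at most one, so

$$\mathcal I(t_k)-\mathcal I(t_{k-1})\ge\frac{d^2\varepsilon(1-4\varepsilon)}{4(1+\varepsilon)}\,\tau_k\big(\mathcal R^*_{t_k}(\Theta)-e^{-d}\big).$$

Sum over $k$ and use (7.7), together with $\ln\tau_m\le m\varepsilon+4\ln(1/\varepsilon)$. For large $d$, uniformly in $\Theta$,

$$\frac1m\sum_{k=1}^m\tau_k\mathcal R_{t_k}^*(\Theta)\le1+C\varepsilon .$$

Thus some $k$ satisfies $\tau_k\int\mathcal R^*_{t_k}d\mu\le1+C\varepsilon$. Take $T=t_k$. By (7.6), every estimator satisfies

$$\int\big(\mathcal R_{(\Theta,I)}(\widetilde\Theta)-b\,\mathcal R_T^*(\Theta)\big)\,\mu(d\Theta)\ge\frac{2-b-C\varepsilon}{\tau_k}.$$

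For small $\varepsilon$, this proves the theorem with $K_0=\tau_m$ and $c_0=(2-b)/(2\tau_m)$. □

# Conclusion

For reversible Ornstein–Uhlenbeck models with dimension proportional to time, efficient drift estimation is possible without sparsity. The single estimator (2.1) attains the exact minimax risk on all spectral classes. Asymptotically, there is no cost for the unknown eigenvalues, the unknown diffusion matrix, or a sampling step that vanishes arbitrarily slowly. The constant is given by (4.5), (4.7) and (4.8). Theorem 4.5 shows that this simultaneous efficiency fails without reversibility. Exact constants for a fixed sampling step, for nonlinear interactions and for particular nonreversible classes are not obtained here.

# A Appendix

**Lemma A.1** *Let $X$ be a random symmetric $d\times d$ matrix. Suppose that, for every unit vector $u$, the variable $u^\top Xu$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,\rho]$ and total weight at most one. Then, for all $t>0$,*

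$$\mathbf P(\|X-\mathbf EX\|>t)\le2\cdot9^d\exp\{-c\min(t,t^2)/\rho\}.$$

***Proof*** The squared weights sum to at most $\rho$. Apply Bernstein's inequality at each point of a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. □

**Lemma A.2** *Under $\mathbf A_1$)–$\mathbf A_2$), with $D=I$,*

$$\mathbf E_A\varkappa^2\le C\delta,\qquad \mathbf P_A(\Gamma^c)\le Ce^{-cT},\qquad \mathbf E_A\big(\|\widehat D\|^{12}+\|\widehat D^{-1}\|^{12}+\|\widehat B\|^{12}\big)\le CT^{24}.$$

***Proof*** For a unit vector $u$, the generalized derivative of $u^\top y_t$ has spectral density $\omega^2u^\top(A^2+\omega^2)^{-1}u\le1$. Hence, for every step function $f$,

$$\operatorname{Var}\int f(t)\,d(u^\top y_t)\le\int f(t)^2dt. \tag{A.1}$$

Lemma A.1 therefore applies to $\widehat D$ with $\rho=1/N_0$. We have $d/N_0\le C\delta$, and $\mathbf E_A\widehat D=(\delta A)^{-1}(I-e^{-\delta A})$ is within $C\delta$ of $I$. For small $\delta_*$, this proves the first two bounds and the bound for $\|\widehat D\|$.

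Next, $\|\widehat B\|\le2(ns^2)^{-1}\sum_{l=0}^n|\Delta_l|^2$. By (A.1), its $\mathcal L_{12}$ norm is at most $Cd/s\le CT^2$.

Finally, take $A$ diagonal, and let $z_i\in\mathbb R^{N_0}$ be the vector of increments of the $i$th coordinate. These vectors are independent, and

$$(\widehat D^{-1})_{ii}=T_0\big/\operatorname{dist}^2\big(z_i,\operatorname{span}\{z_j:j\ne i\}\big).$$

Condition on the other coordinates, and on the values of $y^i$ at $T_0$ and at the even multiples of $\delta$. The remaining sampled values of $y^i$ in $[0,T_0]$ are independent Gaussian variables of variance $\tanh(a_i\delta)/(2a_i)\ge c\delta$. The conditional covariance of $z_i$ is thus at least $c\delta$ times a projector of rank $\lfloor N_0/2\rfloor$.

It follows that the squared distance stochastically dominates $c\delta\chi_m^2$, where $m=\lfloor N_0/2\rfloor-d\ge N_0/4$. Hence $\mathbf E_A(\widehat D^{-1})_{ii}^{12}\le C$. The bound $\|\widehat D^{-1}\|\le\operatorname{tr}\widehat D^{-1}$ finishes the proof. □
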